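\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}

\title{Anderson acceleration with few rows:\\ upper and lower bounds for incremental row selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\renewcommand{\abstractname}{Summary}

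\begin{abstract}
Reduced Alternating Anderson acceleration computes the mixing coefficients from a subset of the rows of a least-squares problem. We bound the number of distinct rows needed over $k$ iterations, for the full-history method in exact arithmetic. We propose a rule that samples rows from the residuals and accepts a mixing by comparing two norms. On every nonsingular linear system, with probability at least $1-\delta-2^{-k}$, it uses at most $2k$ rows and comes within a factor $3(k+1)/\sqrt\delta$ of the GMRES residual. The dimension $n$, the conditioning and the coherence play no role. With $p$ iterations between mixings and $k+d$ rows, $d\ge1$, the factor at a fixed confidence level is $O\big(\sqrt{k+d}\,\binom{p+d}{p}^{k/(2pd)}\big)$. With an extra factor $\sqrt n$, this bound also holds for a deterministic rule, and for the least-squares step of non-linear problems. Conversely, let $k/(p+d)$ be large. Every deterministic rule that sees only the iteration history, keeps the reduced problem of full rank and uses at most $k+d$ rows loses a factor $e^{ck/(p+d)}/k$ on some orthogonal matrix of order $3k$. For such rules the exponent is therefore sharp up to a constant when $p$ and $d$ are comparable, and up to a logarithm otherwise. The construction also gives exponential growth in Gaussian elimination for every deterministic row pivoting rule that does not inspect later columns.
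\end{abstract}

\section{Introduction}

Anderson acceleration (AA) \cite{Anderson} speeds up a fixed-point iteration by combining past iterates, with coefficients obtained from a tall least-squares problem. With full history on a linear system, it reproduces GMRES as long as the latter does not stagnate \cite{WalkerNi}. Alternating AA \cite{AAR,LP19} solves the least-squares problem only once every $p$ iterations.

Lupo Pasini and Laiu \cite{LPL} proposed a further saving, called Reduced Alternating AA, which keeps only some of the $n$ rows of that problem. They select either the rows with the largest residual entries or uniformly random rows, and they enlarge the selection when a heuristic test fails. Their analysis bounds the admissible perturbation of the least-squares problem, but it does not say how many rows are needed. A two-level version was developed in \cite{BLP}.

Guarantees are available when the rows are replaced by a subspace embedding. This is the basis of sketched GMRES \cite{BG,NT}, whose equivalence with sketched AA is proved in \cite{BD}; deterministic sketches are studied in \cite{Bergermann}. Oblivious embeddings, however, mix the entries of the residual. A selection of rows has to be adapted to the subspace, and in AA that subspace is revealed a few dimensions at a time.

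For a subspace of dimension $k$ that is known in advance, row selection is well understood. Volume sampling of $k$ rows loses a factor $k+1$ in mean square \cite{DW,CK}, and $O(k)$ rows give a constant factor \cite{DC}. For growing subspaces, $O(k\log k)$ rows suffice if an orthonormal basis is available \cite{ABC}, but computing that basis is the work that Reduced AA is meant to avoid. At the other extreme, CMRH \cite{Sadok} and discrete empirical interpolation \cite{CS} add one row per column by partial pivoting. Their error bounds depend on the conditioning of a triangular factor, which can be exponential in $k$ \cite{SS,SE}. We are not aware of earlier results that describe the range between these extremes, or that decide whether a better pivoting rule could remove the exponential.

We determine how the loss with respect to the exact mixing depends on the period $p$ and on the number $d$ of rows used in excess of $k$. All results concern the full-history method in exact arithmetic. We first propose a sampling rule with a computable acceptance test. On linear systems and at a fixed confidence level, its loss is at most a constant times
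\[
\sqrt{k+d}\;\binom{p+d}{p}^{k/(2pd)},\qquad d\ge 1 .
\]
Thus $(1+\varepsilon)k$ rows give a polynomial loss, and any surplus $d\le k$ that tends to infinity gives a loss $e^{o(k)}$. The exponential factor is symmetric in $p$ and $d$, so that in this bound alternating and oversampling are interchangeable.

We then prove that the exponent $k/(p+d)$ cannot be improved by any deterministic rule that chooses rows from the iteration history and keeps the reduced problem of full rank. This holds even if the rule reads every entry of every residual and has unlimited computing power. Finally, we deduce from known results that a randomized rule with only $k$ rows escapes this lower bound on linear systems. We do not know how to run that rule efficiently.

The upper bound builds on several existing ideas. Sampling in proportion to squared residuals is the adaptive sampling of \cite{DV}, and our weights are those of leveraged volume sampling \cite{DWH}. The description of a random rank-one update by a differential operator comes from \cite{BSS,MSS}. The simplest case of Lemma~\ref{lem:extend} is analogous to the error doubling estimate for randomly pivoted Cholesky \cite{CETW}. What we add is a family of potentials indexed by the number of spare rows that remain. The lower bound uses a different potential, the average logarithm of the minors of a matrix of interpolation errors.

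Section~\ref{sec:setting} fixes the iteration and the model of row selection. Section~\ref{sec:analysis} analyzes single sampling steps, and Section~\ref{sec:algorithm} presents the method and its guarantees. Section~\ref{sec:limits} contains the lower bounds. Section~\ref{sec:conclusion} discusses what remains open.

\section{Fixed-point iteration and row selection}
\label{sec:setting}

\subsection{Alternating Anderson acceleration with weighted rows}

Let $G:\R^n\to\R^n$, and write $\vr^j=G(\vx^j)-\vx^j$, with $\vr^0\neq0$. Fix a relaxation parameter $\omega\ne0$ and a period $p\ge1$. The positive multiples of $p$ are the \emph{mixing steps}. At every other step we perform the sweep
\begin{equation}\label{eq:sweep}
\vx^{j+1}=\vx^j+\omega\vr^j .
\end{equation}
At a mixing step $j$ we use the full history
\[
X_j=[\vx^1-\vx^0,\dots,\vx^j-\vx^{j-1}],\qquad R_j=[\vr^1-\vr^0,\dots,\vr^j-\vr^{j-1}].
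\]
A vector $w\in\R^n$ of nonnegative weights defines the seminorm $\|\vf\|_w^2=\sum_i w_if_i^2$. We write $\|\cdot\|$ for the Euclidean norm. Let $\vg^j$ be the minimizer of $\|\vr^j-R_j\vg\|_w$ of smallest Euclidean norm, and set
\begin{equation}\label{eq:mix}
\bar\vx^j=\vx^j-X_j\vg^j,\qquad \bar\vr^j=\vr^j-R_j\vg^j,\qquad \vx^{j+1}=\bar\vx^j+\omega\bar\vr^j .
\end{equation}
If the last entry of $\vg^j$ equals $1$, then $\vx^j$ drops out of $\bar\vx^j$. In that case we define $\vx^{j+1}$ by \eqref{eq:sweep} instead, so that the newest direction is kept.

The exact mixing attains the residual norm
\[
\rho_j=\min_{\vg}\|\vr^j-R_j\vg\|,
\]
and we call $\|\bar\vr^j\|/\rho_j$ the \emph{loss} at step $j$, with $0/0=1$.

\subsection{Linear systems}

For a linear system we take $G(\vx)=\vx+\vb-A\vx$ with $A$ nonsingular.

\begin{lemma}\label{lem:krylov}
For a linear system and any choice of the weights, $\bar\vr^j=\vb-A\bar\vx^j$ and
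\[
\vr^j+\operatorname{range}(R_j)=\vr^0+\spn\{A\vr^0,\dots,A^j\vr^0\}.
\]
In particular, $\rho_j$ is the norm of the $j$th GMRES residual.
\end{lemma}

\begin{proof}
The first identity follows from $R_j=-AX_j$. By induction, $\vr^j=P_j(A)\vr^0$ with $P_j(0)=1$ and $\deg P_j=j$. Indeed, $P_{j+1}(z)$ is $1-\omega z$ times an affine combination of $P_0,\dots,P_j$ in which $P_j$ has a nonzero coefficient. Hence the affine hull of $P_0,\dots,P_j$ consists of all polynomials of degree at most $j$ with value $1$ at $0$.
\end{proof}

\subsection{Selection rules}

\begin{definition}\label{def:rule}
A \emph{selection rule} chooses, at each mixing step $j$, weights $w$ for which $\|\cdot\|_w$ is a norm on $\operatorname{range}(R_j)$. It may use all entries of $\vx^0,\dots,\vx^j$ and $\vr^0,\dots,\vr^j$, its own earlier choices and, if it is randomized, random numbers. It has no other access to $G$. We denote by $S_j$ the set of rows that have had positive weight at some step up to $j$.
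\end{definition}

The norm condition says that the reduction does not lower the rank, which is also assumed in \cite{LPL}. A rule may drop or reweight rows, but dropped rows still count in $S_j$. We measure cost by $|S_j|$ because a new row requires its whole history to be gathered, whereas a retained row requires one entry per iteration. If $R_k$ has full column rank, then $|S_k|\ge k$.

\section{Analysis of sampled least-squares solves}
\label{sec:analysis}

All rows will be selected by the following operation.

\begin{definition}\label{def:draw}
Let $\mathcal N\subseteq\R^n$ be a subspace of dimension $a$, and let $Y\in\R^{n\times a}$ have orthonormal columns that span it. A \emph{draw from $\mathcal N$} selects an ordered tuple $I=(i_1,\dots,i_a)$ with probability $\det(Y_I)^2/a!$, where $Y_I$ consists of the corresponding rows of $Y$. It then adds $1/\pi_i$ to $w_i$ for each $i$ in $I$, where
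\[
\pi_i=\|Y_{i,:}\|^2/a\quad\text{(\emph{importance weights})}\qquad\text{or}\qquad \pi_i=1/n\quad\text{(\emph{equal weights})}.
\]
For $a=0$ nothing is done.
\end{definition}

The probabilities sum to one by the Cauchy--Binet formula, and each entry of $I$ equals $i$ with probability $\|Y_{i,:}\|^2/a$. A draw from $\spn\{\vf\}$ selects the single row $i$ with probability $f_i^2/\|\vf\|^2$. The results of this section hold for both choices of weights.

Let $Q$ be an orthonormal basis of a subspace $\mathcal U$. We call $M=Q^T\operatorname{diag}(w)Q$ the \emph{sampled Gram matrix} of $\mathcal U$. Write $\chi_M(x)=\det(M+xI)$ and $\partial=d/dx$. For positive definite $M$ and an integer $\ell\ge0$, define
\begin{equation}\label{eq:Z}
Z_\ell(M)=\frac{[(1+\partial)^\ell\chi_M](0)}{\chi_M(0)}=\sum_{t=0}^{\ell}\frac{\ell!}{(\ell-t)!}\,e_t(M^{-1}),
\end{equation}
where $e_t$ is the $t$th elementary symmetric function of the eigenvalues. This quantity does not depend on the choice of $Q$. We have $Z_0=1$, and $Z_\ell=1$ when $\mathcal U=\{0\}$. The last expression in \eqref{eq:Z} shows that
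\begin{equation}\label{eq:monotone}
M'\succeq M\succ0\quad\Longrightarrow\quad Z_\ell(M')\le Z_\ell(M).
\end{equation}
For polynomials, $\le_{\rm c}$ denotes coefficientwise inequality. It is preserved by $1+\partial$.

\begin{lemma}\label{lem:average}
Let $\vu_1^T,\dots,\vu_n^T$ be the rows of a matrix with orthonormal columns, let $M\succeq0$, and let $\pi$ be a probability vector. Then
\[
\sum_{i:\,\pi_i>0}\pi_i\,\chi_{M+\vu_i\vu_i^T/\pi_i}\;\le_{\rm c}\;(1+\partial)\chi_M .
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\chi_M+\sum_{\pi_i>0}\vu_i^T\operatorname{adj}(M+xI)\vu_i$. Diagonalizing $M$ shows that $\operatorname{adj}(M+xI)$ is a polynomial in $x$ with positive semidefinite coefficients. We may therefore extend the sum to all $i$. Since $\sum_i\vu_i\vu_i^T=I$, the extended sum is $\operatorname{tr}\operatorname{adj}(M+xI)=\chi_M'$.
\end{proof}

The next lemma bounds the cost of enlarging the subspace while adding only one row per new dimension.

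\begin{lemma}\label{lem:extend}
Let $\mathcal U\subseteq\mathcal U'$ with $\dim\mathcal U'-\dim\mathcal U=a$, and suppose that the sampled Gram matrix $M$ of $\mathcal U$ is positive definite. Let
\[
\mathcal N=\Big\{\vf\in\mathcal U':\ \sum_i w_if_ih_i=0\ \text{ for all }\mathbf h\in\mathcal U\Big\}.
\]
After a draw from $\mathcal N$, the sampled Gram matrix $M'$ of $\mathcal U'$ is positive definite, and for every $\ell\ge0$
\[
\E\,Z_\ell(M')\le\binom{\ell+a}{a}Z_\ell(M).
\]
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Since $M\succ0$, we have $\mathcal U'=\mathcal U\oplus\mathcal N$. Let $Q$ and $Y$ be orthonormal bases of $\mathcal U$ and $\mathcal N$, let $C=Q^TY$, and let $\Delta>0$ be the Gram determinant of the basis $[Q,Y]$.

Decompose $\vf\in\mathcal U'$ as $\vf_{\mathcal U}+\vf_{\mathcal N}$. With the weights before the draw, $\|\vf\|_w^2\ge\|\vf_{\mathcal U}\|_w^2$. Let $M_0$ represent the quadratic form $\vf\mapsto\|\vf_{\mathcal U}\|_w^2$ in an orthonormal basis of $\mathcal U'$, whose rows we denote by $\vu_i^T$. For a tuple $I$ of indices with $\pi_i>0$, put
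\[
M_I=M_0+\sum_{i\in I}\vu_i\vu_i^T/\pi_i,\qquad \pi_I=\prod_{i\in I}\pi_i .
\]
If $I$ is drawn, then $M'\succeq M_I$.

In the basis $[Q,Y]$, the form $M_0$ has the matrix $\operatorname{diag}(M,0)$. Hence
\begin{equation}\label{eq:chi0}
\Delta\,\chi_{M_0}(x)=\det\begin{bmatrix}M+xI&xC\\xC^T&xI\end{bmatrix}
=x^a\det\big(M+x(I-CC^T)\big)\le_{\rm c}x^a\chi_M(x).
\end{equation}
The inequality holds because $0\preceq I-CC^T\preceq I$ and the coefficients of $\det(M+xE)/\det M$ are $e_t(M^{-1/2}EM^{-1/2})$.

In the same basis, the form $M_I$ has the matrix $F^TF$, where
\[
F=\begin{bmatrix}M^{1/2}&0\\ \Pi^{-1/2}Q_I&\Pi^{-1/2}Y_I\end{bmatrix},\qquad \Pi=\operatorname{diag}(\pi_i)_{i\in I}.
\]
The matrix $F$ is square and block triangular, so
\begin{equation}\label{eq:detI}
\Delta\det M_I=\det M\,\det(Y_I)^2/\pi_I .
\end{equation}
This is positive for every tuple that can be drawn, which proves $M'\succ0$.

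By \eqref{eq:monotone} we may replace $M'$ by $M_I$. The factor $\det(Y_I)^2$ in \eqref{eq:detI} then cancels the one in the probability of $I$. Applying Lemma~\ref{lem:average} once for each entry of $I$, and then \eqref{eq:chi0}, gives
\begin{align*}
\E\,Z_\ell(M')&\le\frac{\Delta}{a!\,\det M}\sum_I\pi_I\,[(1+\partial)^\ell\chi_{M_I}](0)\\
&\le\frac{\Delta}{a!\,\det M}\,[(1+\partial)^{\ell+a}\chi_{M_0}](0)
\le\frac{[(1+\partial)^{\ell+a}(x^a\chi_M)](0)}{a!\,\det M}.
\end{align*}
Finally, $[(1+\partial)^t\varphi](0)=[\partial^t(e^x\varphi)](0)$ for every polynomial $\varphi$. By the Leibniz rule, the last numerator equals $\binom{\ell+a}{a}\,a!\,[(1+\partial)^\ell\chi_M](0)$.
\end{proof}

If the sample underestimates a vector, one extra row recovers the factor by which it was underestimated. The price is one unit of the index $\ell$.

\begin{lemma}\label{lem:correct}
Suppose that the sampled Gram matrix $M$ of $\mathcal U$ is positive definite, and let $0\ne\vf\in\mathcal U$. Let $M'$ be the sampled Gram matrix of $\mathcal U$ after a draw from $\spn\{\vf\}$. For $\ell\ge1$, with $w$ the weights before the draw,
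\[
\E\,Z_{\ell-1}(M')\le\frac{\|\vf\|_w^2}{\|\vf\|^2}\,Z_\ell(M).
\]
\end{lemma}

\begin{proof}
Let $\vu_i^T$ be the rows of $Q$, and put $M_i=M+\vu_i\vu_i^T/\pi_i$. The Cauchy--Schwarz inequality gives $f_i^2\le\|\vf\|_w^2\,\vu_i^TM^{-1}\vu_i$. Therefore
\[
\det M_i=\det M\,\Big(1+\frac{\vu_i^TM^{-1}\vu_i}{\pi_i}\Big)\ge\det M\,\frac{f_i^2}{\pi_i\|\vf\|_w^2}.
\]
Row $i$ is drawn with probability $f_i^2/\|\vf\|^2$, so
\[
\E\,Z_{\ell-1}(M')\le\frac{\|\vf\|_w^2}{\|\vf\|^2\det M}\sum_{i:\,f_i\neq0}\pi_i\,[(1+\partial)^{\ell-1}\chi_{M_i}](0).
\]
Lemma~\ref{lem:average} completes the proof.
\end{proof}

\section{Reduced Alternating AA with residual sampling}
\label{sec:algorithm}

The two lemmas suggest the following rule. As in \cite{LPL}, a tentative mixing is tested, and the sample is enlarged if the test fails. Here the test compares the true and the sampled norm of the tentative residual, and each failure adds one row. Write $\mathcal U_j=\spn\{\vr^0,\dots,\vr^j\}$.

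\begin{algo}\label{alg}
Fix $\tau>1$. Start from $w=0$ and draw from $\mathcal U_0$. At each mixing step $j$:
\begin{enumerate}
\item \emph{Extension.} Draw from the $w$-orthogonal complement of $\mathcal U_{j-p}$ in $\mathcal U_j$.
\item Compute $\vg^j$ and $\bar\vr^j$ with the current weights.
\item If $\|\bar\vr^j\|^2\le\tau\|\bar\vr^j\|_w^2$, accept the mixing and continue the iteration.
\item \emph{Correction.} Otherwise, draw from $\spn\{\bar\vr^j\}$ and return to step 2.
\end{enumerate}
\end{algo}

By Lemma~\ref{lem:extend}, $\|\cdot\|_w$ is a norm on $\mathcal U_j$ after step 1, as Definition~\ref{def:rule} requires.

\begin{theorem}\label{thm:upper}
Let $k$ be a mixing step, let $d\ge1$ be an integer, and set
\[
\beta=(d+1)\binom{p+d}{p}^{k/p}\tau^{-d}.
\]
Let $\mathcal E$ be the event that Algorithm~\ref{alg} makes fewer than $d$ corrections up to and including step $k$. On $\mathcal E$ we have $|S_k|\le k+d$. Moreover:
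\begin{enumerate}
\item[(i)] For every map $G$ and either choice of weights, $\Prob(\mathcal E)\ge1-\beta$. Each mixing is almost surely accepted after finitely many corrections.
\item[(ii)] For every map $G$ and equal weights, on $\mathcal E$ all mixing steps $j\le k$ satisfy
\[
\|\bar\vr^j\|^2\le\tau\,n\,(k+d)\,\rho_j^2 .
\]
\item[(iii)] For every linear system and importance weights, all mixing steps $j\le k$ satisfy
\[
\E\big[\|\vb-A\bar\vx^j\|^2\,\mathbf 1_{\mathcal E}\big]\le\tau\,(k+d)\,\rho_j^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The initial draw and the extensions select $\dim\mathcal U_k\le k+1$ rows, counted with multiplicity. On $\mathcal E$ the corrections add at most $d-1$ more.

(i) Stop the algorithm just after the $d$th correction or at the end of step $k$, whichever comes first. This involves a bounded number of draws. At any moment, let $\gamma$ be the number of corrections made so far, and let $M$ be the sampled Gram matrix of the current subspace. Let $\Theta$ be the product of a factor $d+1$ for the initial draw and a factor $\binom{p+d}{p}$ for each extension, over those already performed. Consider
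\begin{equation}\label{eq:super}
\Phi=\tau^{\gamma}\,Z_{d-\gamma}(M)/\Theta .
\end{equation}
Before the initial draw the subspace is $\{0\}$ and $\Phi=1$.

We condition on the past, which determines the subspace involved in the next draw. Lemma~\ref{lem:extend} shows that neither the initial draw nor an extension increases $\Phi$ in expectation, since $\binom{\ell+a}{a}$ is nondecreasing in $\ell$ and $a$. A correction occurs only if $\|\bar\vr^j\|_w^2/\|\bar\vr^j\|^2<1/\tau$, so by Lemma~\ref{lem:correct} it does not increase $\Phi$ in expectation either. Hence $\E\Phi\le1$ when we stop.

Outside $\mathcal E$ we stop with $\gamma=d$, and then $\Phi=\tau^d/\Theta\ge1/\beta$. Markov's inequality gives $\Prob(\mathcal E)\ge1-\beta$. The algorithm does not depend on $d$, and $\beta\to0$ as $d\to\infty$, which proves termination.

(ii) Let $\vf$ be the residual of the exact mixing at step $j$, so that $\|\vf\|=\rho_j$. The acceptance test and the definition of $\vg^j$ give
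\begin{equation}\label{eq:accept}
\|\bar\vr^j\|^2\le\tau\|\bar\vr^j\|_w^2\le\tau\|\vf\|_w^2 .
\end{equation}
On $\mathcal E$, every weight is at most $n(k+d)$.

(iii) By Lemma~\ref{lem:krylov}, $\vf$ is now the GMRES residual, which is not random. With importance weights, a drawn index equals $i$ with conditional probability $\pi_i$ and then adds $f_i^2/\pi_i$ to $\|\vf\|_w^2$. Its expected contribution is thus at most $\rho_j^2$. Summing over the initial draw, the extensions up to step $k$ and the first $d-1$ corrections gives $\E[\|\vf\|_w^2\mathbf 1_{\mathcal E}]\le(k+d)\rho_j^2$. Now apply \eqref{eq:accept}.
\end{proof}

The threshold $\tau$ can be chosen without any information on $A$.

\begin{corollary}\label{cor:linear}
Apply Algorithm~\ref{alg} with importance weights to a linear system. Let $k$ be a mixing step and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] Let $d\ge1$ and $\tau=(2/\delta)\binom{p+d}{p}^{k/(pd)}$. With probability at least $1-2\delta$,
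\[
|S_k|\le k+d\quad\text{and}\quad\|\vb-A\bar\vx^k\|\le\frac{\sqrt{2(k+d)}}{\delta}\binom{p+d}{p}^{k/(2pd)}\rho_k .
\]
\item[(b)] Let $0<\varepsilon\le1$ and $\tau=(4k+4)^{1/\varepsilon}$. With probability at least $1-\delta-2^{-k}$,
\[
|S_k|\le k+\lceil\varepsilon k\rceil\quad\text{and}\quad\|\vb-A\bar\vx^k\|\le\sqrt{2k/\delta}\;(4k+4)^{1/(2\varepsilon)}\rho_k .
\]
For $\varepsilon=1$ the loss is at most $3(k+1)/\sqrt\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\beta=(d+1)(\delta/2)^d\le\delta$. In (b), take $d=\lceil\varepsilon k\rceil\le k$. Since $\binom{p+d}{p}\le(d+1)^p$, we have $\beta\le(k+1)^{k+1}(4k+4)^{-k}\le2^{-k}$. In both cases, combine Theorem~\ref{thm:upper}(i) with Markov's inequality applied to (iii).
\end{proof}

\begin{corollary}\label{cor:det}
For each mixing step $k$ and each $d\ge1$, there is a deterministic selection rule such that, for every map $G$, $|S_k|\le k+d$ and
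\[
\|\bar\vr^j\|\le\sqrt{3n(k+d)}\,\binom{p+d}{p}^{k/(2pd)}\rho_j
\]
at all mixing steps $j\le k$.
\end{corollary}

\begin{proof}
Use equal weights and $\tau=3\binom{p+d}{p}^{k/(pd)}$, so that $\beta<1$. Replace each draw by an outcome of positive probability that minimizes \eqref{eq:super}. Then $\Phi\le1$ throughout, whereas a $d$th correction would give $\Phi\ge1/\beta>1$. The proof of Theorem~\ref{thm:upper}(ii) now applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper}(i)--(ii) and Corollary~\ref{cor:det} assume nothing about how the residuals are generated. They also apply when $G$ is evaluated inexactly, with $\rho_j$ defined by the computed residuals. For non-linear or inexact evaluations they control the least-squares step only, and they do not assert convergence of the iteration.
\end{remark}

\subsection{Computational cost}

Consider $p=1$ on the event $\mathcal E$, with $d\le k$. Each extension and each tentative mixing requires one linear combination of stored residuals, one Euclidean norm and at most one random index. Over $k$ iterations the method therefore computes $O(k)$ inner products of length $n$, against order $k^2$ for a QR factorization of $R_k$. It gathers $O(k^2)$ residual entries, and updating the small factorizations costs $O(k^3)$ operations. For $p>1$, an extension also orthonormalizes at most $p$ vectors and samples from their span, in $O(np^2)$ operations \cite{HKPV}.

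The linear combinations cost $O(nk^2)$ operations in total, which is also the order of an updated QR factorization. The saving is thus in inner products and in the size of the least-squares problem. We do not claim a lower order of arithmetic cost.

\section{Limits of row selection}
\label{sec:limits}

We first treat one row per column in a single block of coordinates. We then combine several blocks into a linear system.

\subsection{One row per column}

Consider the following game in $\R^m$. An adversary presents orthonormal vectors $\vq_1,\vq_2,\dots$ one at a time. After seeing $\vq_t$, the opponent chooses a \emph{pivot} $i_t$ such that rows $i_1,\dots,i_t$ of $[\vq_1,\dots,\vq_t]$ form a nonsingular matrix. Let $\mathcal V_t=\spn\{\vq_1,\dots,\vq_t\}$. The \emph{interpolation error} $E_t\vu$ is the unique vector in $\vu+\mathcal V_t$ that vanishes at $i_1,\dots,i_t$.

We use Ball's theorem \cite{Ball}, which states that every hyperplane section of the unit cube in $\R^D$ has volume at most $\sqrt2$. Equivalently, if $\xi_1,\dots,\xi_D$ are independent and uniform on $[-1,1]$, then $\sum_j a_j\xi_j$ has density at most $1/(\sqrt2\,\|\mathbf a\|)$. For every real $a_0$ it follows that
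\begin{equation}\label{eq:ball}
\E\left(\frac{\|\mathbf a\|}{|a_0+\sum_ja_j\xi_j|}\right)^{1/2}\le\int_0^\infty\min\{1,\sqrt2\,s^{-2}\}\,ds=2^{5/4}<e .
\end{equation}

\begin{lemma}\label{lem:game}
There are absolute constants $c_0>0$ and $T_0$ with the following property. For every integer $T\ge T_0$ and $m=2T$, the adversary has a strategy that, whatever pivots are chosen, stops at some time $t\le T$ with a vector $\vu\perp\mathcal V_t$ such that
\[
\|\vu\|\le1\qquad\text{and}\qquad\|E_t\vu\|\ge e^{c_0T}.
\]
\end{lemma}

\begin{proof}
Let $D=\lceil e^{10}\rceil$. Define $L^0\in\R^{m\times D}$ by $L^0_{ja}=m^{-1/2}(j/m)^{a-1}$. Its columns have norm at most one. By the Vandermonde formula, all its $D\times D$ minors have modulus at least $m^{-D^2/2}$.

Let $L^t=E_tL^0$, column by column, and let $U_t$ be the set of the $m-t$ rows that are not pivots. The strategy will keep $\det L^t_J\neq0$ for every $D$-subset $J$ of $U_t$. Let $\Psi_t$ be the mean of $\log|\det L_J^t|$ over these subsets. We describe one move at a time $t<T$, and omit the index $t$.

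\emph{The move.} For $j\in U$, let $\psi_j$ be the mean of $\log|\det L_J|$ over the $D$-subsets of $U$ that contain $j$. The mean of the $\psi_j$ is $\Psi$. Define $\vv$ by
\[
v_j=e^{\psi_j}\xi_j\quad(j\in U),\qquad v_j=0\quad(j\notin U),
\]
where the nonzero numbers $\xi_j\in[-1,1]$ are chosen below. Since $\vv$ is nonzero and vanishes at the pivots, it does not lie in $\mathcal V$. The adversary presents its normalized component orthogonal to $\mathcal V$.

If the pivot $i\in U$ is chosen, row $j$ of the new error matrix $L'$ is $L_j-(v_j/v_i)L_i$. For a $D$-subset $J\subseteq U\setminus\{i\}$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
|\det L'_J|=|y_{J,i}|/|v_i|,\qquad y_{J,i}=\det[L,\vv]_{J\cup\{i\}} .
\end{equation}
Expanding along the last column,
\[
y_{J,i}=\pm v_i\det L_J+\sum_{j\in J}\pm a_{J,i,j}\,\xi_j,\qquad a_{J,i,j}=e^{\psi_j}\,|\det L_{(J\cup\{i\})\setminus\{j\}}| .
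\]
Let $\mathbf a_{J,i}=(a_{J,i,j})_{j\in J}$ and $H_{J,i}=\log(\|\mathbf a_{J,i}\|/|y_{J,i}|)$. Let $\bar H_i$ be the mean of $H_{J,i}$ over all $D$-subsets $J$ of $U\setminus\{i\}$.

\emph{Choice of the $\xi_j$.} We claim that they can be chosen so that $\bar H_i\le4$ for every $i\in U$. Take them independent and uniform on $[-1,1]$. By \eqref{eq:ball},
\[
\E\big[e^{H_{J,i}/2}\mid\xi_i\big]\le e .
\]
We use Hoeffding's decomposition into disjoint blocks \cite{Hoeffding}. Let $h=\lfloor T/D\rfloor$, and note that $|U|-1\ge T\ge hD$. Each ordering of $U\setminus\{i\}$ defines disjoint $D$-subsets $J_1,\dots,J_h$ through its first $hD$ elements. The average of $\sum_{l}H_{J_l,i}$ over all orderings is $h\bar H_i$. For a fixed ordering, the $h$ terms are independent given $\xi_i$.

Convexity of the exponential therefore gives $\E\,e^{h\bar H_i/2}\le e^h$, and so $\Prob(\bar H_i>4)\le e^{-h}$. For large $T_0$ we have $2Te^{-h}<1$, and the claim follows by a union bound. We may also require that all $\xi_j$ and all $y_{J,i}$ be nonzero, since this holds almost surely. By \eqref{eq:schur}, all minors then remain nonzero.

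\emph{Gain in one move.} The inequality of arithmetic and geometric means gives
\[
\log\|\mathbf a_{J,i}\|\ge\tfrac12\log D+\frac1D\sum_{j\in J}\Big(\psi_j+\log|\det L_{(J\cup\{i\})\setminus\{j\}}|\Big).
\]
Choose $J$ uniformly, and then $j$ uniformly in $J$. Then $j$ is uniform in $U\setminus\{i\}$, and $(J\cup\{i\})\setminus\{j\}$ is uniform among the $D$-subsets of $U$ that contain $i$. Hence the mean of $\log|y_{J,i}|$ over $J$ is at least
\[
\tfrac12\log D-4+\frac{|U|\Psi-\psi_i}{|U|-1}+\psi_i .
\]
Now $\log|v_i|\le\psi_i$ and $\frac12\log D\ge5$. By \eqref{eq:schur}, every choice of the pivot $i$ leads to
\begin{equation}\label{eq:gain}
(m-t-1)\Psi_{t+1}\ge(m-t)\Psi_t+(m-t-1)-\psi_i .
\end{equation}

\emph{Conclusion.} Consider any play of $T$ moves. Let $B$ be the largest value of $\log|\det L^t_J|$ over $0\le t\le T$ and all $D$-subsets $J\subseteq U_t$. Then $\psi_i\le B$ in every move, and $\Psi_T\le B$. Summing \eqref{eq:gain} over $t=0,\dots,T-1$ yields
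\[
TB\ge T\Psi_T\ge2T\Psi_0+T^2-TB .
\]
Thus $B\ge T/2-(D^2/2)\log(2T)\ge T/4$ for large $T_0$. By Hadamard's inequality, some column of some $L^t$ has norm at least $e^{T/(4D)}$.

The adversary stops the first time this happens. It takes for $\vu$ the component orthogonal to $\mathcal V_t$ of the corresponding column of $L^0$, which has the same interpolation error. The lemma holds with $c_0=1/(4D)$.
\end{proof}

Partial pivoting is known to admit exponential growth \cite{Wilkinson}. Lemma~\ref{lem:game} shows that no other deterministic rule with the same information avoids it.

\begin{corollary}\label{cor:GE}
Consider Gaussian elimination with any deterministic row pivoting rule that chooses a nonzero $t$th pivot from knowledge of the first $t$ columns only. For every even $m\ge2T_0$, there is an orthogonal matrix of order $m$ for which some Schur complement has an entry of modulus at least $e^{c_0m/2}/\sqrt m$.
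\end{corollary}

\begin{proof}
Play the game against the rule. Complete the columns $\vq_1,\dots,\vq_t,\vu/\|\vu\|$ to an orthogonal matrix. After $t$ elimination steps, the first column of the Schur complement consists of the non-pivot entries of $E_t\vu/\|\vu\|$.
\end{proof}

\subsection{Deterministic rules for Reduced Alternating AA}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge1$ and $d\ge0$, and let $k\ge C(p+d)$ be a multiple of $p$. For every deterministic selection rule in dimension $n=3k$, there are an orthogonal matrix $A$ and a unit vector $\vb$ such that, starting from $\vx^0=0$,
\[
\rho_k\le\sqrt{p+d+1}\;e^{-ck/(p+d)},
\]
and either $|S_k|>k+d$ or $\|\vb-A\bar\vx^k\|\ge1/\sqrt2$.
\end{theorem}

\begin{proof}
Set
\[
N=p\Big\lceil\frac{d+2}{p}\Big\rceil,\qquad T=\Big\lfloor\frac{k-p}{N}\Big\rfloor,\qquad\eta=e^{-c_0T}.
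\]
Then $d+2\le N\le p+d+1$. For large $C$ we also have $T\ge k/(4(p+d))\ge T_0$. Among the $3k$ coordinates, set aside $N$ disjoint \emph{blocks} of size $2T$, a \emph{reserve} of $k-1$ coordinates, and one further coordinate whose unit vector is $\vb$.

We construct orthonormal vectors $\vq_1,\dots,\vq_k$ and arrange at the end that $A^j\vb=\vq_j$. The iteration history up to step $j$ is then determined by $\vb,\vq_1,\dots,\vq_j$. We can therefore simulate the rule during the construction, presenting $p$ vectors per period.

\emph{The first $k-1$ vectors.} Each block runs its own copy of the strategy in Lemma~\ref{lem:game}. Let $t_a$ be the number of vectors presented so far in block $a$. After each mixing step, the norm condition forces the rule to have used at least $t_a$ rows of block $a$. If it has used more, we \emph{abandon} the block and present no further vectors in it. Otherwise its used rows form a valid sequence of pivots.

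Divide the blocks into $N/p$ groups of $p$ blocks, and give each group $T$ consecutive periods. In each of these periods, every block of the group presents its next vector, unless it has stopped or been abandoned. All places among the first $k-1$ that are not filled in this way receive distinct unit vectors of the reserve. Since $NT\le k-p$, every block has stopped or been abandoned before the last period begins.

\emph{The last vector.} For each block that has stopped, let $\vu_a$ be the vector supplied by Lemma~\ref{lem:game}. Let $\vu$ be the sum of these vectors, and put
\[
\vq_k=(\vb-\eta\vu)/\|\vb-\eta\vu\| .
\]
Both $(\vb,\vq_1,\dots,\vq_{k-1})$ and $(\vq_1,\dots,\vq_k)$ are orthonormal families. Let $A$ be an orthogonal matrix that maps the first to the second, so that $A^j\vb=\vq_j$ for $j\le k$. Since $\eta\vu\in\vb+\spn\{\vq_k\}$, Lemma~\ref{lem:krylov} gives $\rho_k\le\eta\sqrt N$. This is the stated bound with $c=c_0/4$.

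\emph{The reduced residual.} Suppose that $|S_k|\le k+d$. The set $S_k$ contains every reserve coordinate that was presented, and at least $t_a$ rows of each block $a$. These account for $k-1$ rows. Hence at most $d+1$ blocks contain more than $t_a$ rows of $S_k$, and they include all abandoned blocks. As $N\ge d+2$, some block $a$ has stopped and meets $S_k$ exactly in its pivots.

By Lemma~\ref{lem:krylov},
\[
\bar\vr^k=(1-\theta)\vb+\theta\eta\vu-\vf
\]
for some $\theta\in\R$ and $\vf\in\spn\{\vq_1,\dots,\vq_{k-1}\}$. The part of $\vf$ in block $a$ can be varied without affecting any other coordinate, and it can match arbitrary values at the pivots of that block. By the norm condition, all those pivots have positive weight. Minimality of $\|\bar\vr^k\|_w$ thus forces $\bar\vr^k$ to vanish at them.

The restriction of $\bar\vr^k$ to block $a$ is therefore $\theta\eta E_{t_a}\vu_a$, which has norm at least $|\theta|$. Consequently $\|\bar\vr^k\|^2\ge(1-\theta)^2+\theta^2\ge1/2$.
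\end{proof}

Let $\Lambda(k,p,d)$ be the infimum of the worst-case loss at step $k$ on linear systems of order $3k$, taken over the deterministic selection rules that always satisfy $|S_k|\le k+d$.

\begin{corollary}\label{cor:sharp}
For $d\ge1$ and every multiple $k\ge C(p+d)$ of $p$,
\[
\frac{ck}{p+d}-\log k\;\le\;\log\Lambda(k,p,d)\;\le\;\frac{k}{p+d}\,\log\frac{e(p+d)}{\min\{p,d\}}+\log(5k).
\]
\end{corollary}

\begin{proof}
We may assume $C\ge2$. The lower bound follows from Theorem~\ref{thm:lower} and $\sqrt{2(p+d+1)}\le k$. For the upper bound, apply Corollary~\ref{cor:det} with $n=3k$ and $d\le k$. With $\mu=\min\{p,d\}$, use $\binom{p+d}{p}\le(e(p+d)/\mu)^\mu$ and $\mu/(2pd)\le1/(p+d)$.
\end{proof}

\begin{remark}
In the range of Corollary~\ref{cor:sharp}, deterministic rules can achieve a loss $e^{o(k)}$ if and only if $p+d\to\infty$. For $p=d$, the optimal loss is $e^{\Theta(k/p)}$ up to factors linear in $k$. The benefit of a longer period has a counterpart in LU factorization with rank-revealing panels \cite{KDGG}, whose growth bound is exponential in the number of panels. The constants in Theorem~\ref{thm:lower} are far from optimized, so the result is of asymptotic interest.
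\end{remark}

\subsection{Randomized rules without surplus rows}

Theorem~\ref{thm:lower} cannot be extended to randomized rules. This follows by combining the volume sampling identity \cite{DW} with a theorem of Lyons.

For a subspace $\mathcal V\subseteq\R^n$ with orthonormal basis $Q$, let $\mu_{\mathcal V}$ give probability $\det(Q_S)^2$ to each set $S$ of $\dim\mathcal V$ rows. If $\mathcal V\subseteq\mathcal V'$, then $\mu_{\mathcal V'}$ stochastically dominates $\mu_{\mathcal V}$ \cite[Theorem~6.2]{Lyons}. Equivalently \cite{Strassen}, there is a coupling of $S\sim\mu_{\mathcal V}$ and $S'\sim\mu_{\mathcal V'}$ with $S\subseteq S'$.

\begin{proposition}\label{prop:random}
There is a randomized selection rule such that, on every linear system and at every mixing step $k$,
\[
|S_k|\le k\qquad\text{and}\qquad\E\|\vb-A\bar\vx^k\|^2\le(k+1)\rho_k^2 .
\]
No selection rule with $|S_k|\le k$ achieves a smaller factor on all linear systems.
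\end{proposition}

\begin{proof}
Fix a coupling as above for each pair of nested subspaces. Use it as the transition law of the row set when $\operatorname{range}(R_j)$ grows, and give the selected rows weight one. These ranges are not random, by Lemma~\ref{lem:krylov}. Hence $S_k\sim\mu_{\mathcal V}$, where $\mathcal V=\operatorname{range}(R_k)$ has dimension $a\le k$.

Let $\vf\perp\mathcal V$ be the GMRES residual. When $S_k=S$, the vector $\bar\vr^k\in\vf+\mathcal V$ vanishes on $S$. For $i\notin S$, it satisfies $\det(Q_S)\,\bar r^k_i=\pm\det[Q,\vf]_{S\cup\{i\}}$. The Cauchy--Binet formula gives
\[
\E\|\bar\vr^k\|^2\le(a+1)\sum_{|S'|=a+1}\big(\det[Q,\vf]_{S'}\big)^2=(a+1)\rho_k^2 .
\]

For optimality, take $n=k+1$, $\vx^0=0$ and $\vb=n^{-1/2}(1,\dots,1)^T$. Let $A$ permute cyclically an orthonormal basis that contains $\vb$. Then $\mathcal V=\vb^\perp$ and $\rho_k=1$. With $k$ rows, $\bar\vr^k$ has a single nonzero entry and satisfies $\vb^T\bar\vr^k=1$, so $\|\bar\vr^k\|^2=k+1$.
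\end{proof}

\begin{remark}
Proposition~\ref{prop:random} is an existence result. The couplings can be computed by linear programs of exponential size, and we have no efficient implementation.
\end{remark}

\section{Conclusion and future development}
\label{sec:conclusion}

For full-history Reduced Alternating AA in exact arithmetic, a comparison of two norms is enough to control the row sample. On every nonsingular linear system, $(1+\varepsilon)k$ rows then give the GMRES residual up to a polynomial factor, with high probability. For deterministic selection rules, the exponent of the optimal loss is $k/(p+d)$, up to a logarithm that disappears when the period and the surplus are comparable.

Several questions remain. The logarithmic gap in Corollary~\ref{cor:sharp} is open when $p$ and $d$ have very different sizes. An efficient rule with exactly $k$ rows and subexponential loss at $p=1$ would have to be randomized, by Theorem~\ref{thm:lower}, and we do not know one. We have not analyzed rounding errors in the sampled solves or carried out numerical experiments. Truncated histories also need further work, because losses at successive mixings can accumulate once old directions are discarded.

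\end{document}
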